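# Phenome-wide causal discovery without valid instruments in nonlinear additive networks

Claude

*Autonomous unpublished manuscript*

Most genetic methods for causal discovery need variants that are free of horizontal pleiotropy, or a model for the distribution of pleiotropic effects. Here, we prove that nonlinearity can replace both. We study stable additive networks with Gaussian genotypes, linearly independent polygenic scores (one per node), and noise whose characteristic function has no zeros. Every variant may affect every node, the noise terms may be dependent, and heritable hidden nodes may be confounders, mediators or members of feedback loops. Suppose that the dose–response curves leaving each node are linearly independent modulo affine functions. Then X causes Y exactly when the subspace of genotype directions that matter for X lies within that of Y. This holds even for noisy or dichotomized traits recorded in separate cohorts. If X and Y are recorded exactly and jointly, their distribution with the genotypes also determines whether the link is direct, although no mediator has been measured. For arbitrary mechanisms, given a lower bound on the heritability private to X, we characterize when causation can be certified and give a consistent test that is valid in finite samples.

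---

Mendelian randomization (MR) draws conclusions about an exposure X and an outcome Y from variants that reach Y only through X. Amar et al. [1] asked how such conclusions can be justified from biobank data when the graph is unknown and has confounders and cycles. Their pipeline, cGAUGE, selects variants linked to a single trait (UniqueIV) and searches for associations with Y that vanish given X (ExSep). It also reports π₁, the proportion of the variants of X that are associated with Y. Each of these tools needs variants with no direct effect on some traits, and under an omnigenic architecture [2] there may be none. If every variant has an edge into every trait, no conditioning set separates a variant from a trait.

Other approaches restrict pleiotropy in different ways. MR-Egger takes direct effects to be independent of instrument strength [3], and other estimators assume that most instruments are valid [4]. LCV and CAUSE allow a heritable confounder through assumptions on the distribution of effect sizes [5, 6]. Mo and Zhao allow feedback and universal pleiotropy, provided that the direct effects on the two traits are independent and not both Gaussian [7]. For a designated exposure and outcome, GENIUS exploits heteroscedasticity [8], DeLIVR can test for a nonlinear effect in the presence of linear pleiotropy [9], and 2SIR combines inverse regression with sparse pleiotropy [10].

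Identification through nonlinearity goes back at least to Fisher [11]. Causal additive models are identifiable when the graph is acyclic and the noise terms are independent [12]. Their extension to hidden variables leaves confounded pairs undecided [13]. Cyclic graphs have been learned from interventions with unknown targets, assuming linear equations and uncorrelated shifts [14], or no confounding [15].

The closest results are those on simultaneous equations [16, 17] and on representations that are shifted linearly by exogenous variables [18]. They allow dependent noise, and ref. [18] allows an unknown matrix of exogenous effects. However, they require the map from the shifted noise to the observations to be injective. Heritable hidden nodes break this requirement, because the network then has more inputs than measured traits.

In this work, we replace sets of variants by directions in genotype space. The statement π₁ = 1 becomes an inclusion between two subspaces, which remains informative when all variants affect all traits. Under the assumptions below, we determine exactly when the inclusion holds. We then show that each measured trait traces a curve in genotype space, and that these curves reveal the direct links.

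## Results

**Additive networks with dense pleiotropy.** Let $G\sim N(0,I_m)$ be the vector of standardized, decorrelated genotypes. Consider a finite directed graph on a set $V$ of measured and hidden nodes. Cycles are allowed and self-loops are not. An *additive network* is a system

$$X_v=\sum_{u\in \mathrm{pa}(v)} f_{vu}(X_u)+a_v\cdot G+U_v,\qquad v\in V, \tag{1}$$

in which $U$ is independent of $G$ and the following hold.

- **(A1)** Each $f_{vu}$ is $C^2$ and Lipschitz, and the matrix $L$ of Lipschitz constants has spectral radius below one. The last condition is automatic in acyclic graphs.
- **(A2)** The weight vectors $a_v\in\mathbb R^m$ are linearly independent.
- **(A3)** The characteristic function of $U$ has no zeros. Gaussian noise with any covariance is an example.

The graph, the number of hidden nodes, the curves, the weights and the law of $U$ are all unknown. The weights may have no zero entries and may be strongly correlated across nodes.

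We say that $u\ne v$ *causes* $v$ if there is a directed path from $u$ to $v$. A node has *distinct curves* if no nontrivial linear combination of the functions on its outgoing edges is affine. A network has distinct curves if all its nodes do.

**Genetic subspaces give the causal order.** The *genetic subspace* $\mathcal S(T)$ of a trait $T$ is the smallest subspace of $\mathbb R^m$ through which the law of $T$ depends on $G$. The variants that matter for $T$ span the smallest coordinate subspace containing $\mathcal S(T)$. Thus π₁ compares coordinate subspaces, whereas we compare the genetic subspaces themselves.

Let $T_v$ be any informative readout of $X_v$, such as a noisy measurement or a diagnosis made above a threshold (see Methods). In an additive network with distinct curves,

$$u\text{ causes }v\iff \mathcal S(T_u)\subseteq\mathcal S(T_v) \tag{2}$$

(Theorem 2.2 in Supplementary Note 1). There is no faithfulness assumption and no exceptional set of parameters. Equality of the subspaces identifies feedback. The dimension of their intersection counts the common ancestors, including hidden ones. Each subspace involves only one trait, so the traits may come from separate samples of the population.

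Without distinct curves, the inclusion holds exactly when $u$ is a *nonlinear cause* of $v$. This means that the response of $v$ to small perturbations depends on the level of $u$. For exactly measured traits, (2) also holds for an open dense set of smooth stable mechanisms that are not additive in the parents (Proposition 2.3).

As an illustration, let $X=\beta\cdot G+U_X$ and $Y=f(X)+\alpha\cdot G+U_Y$, with finite variances. Gaussian integration by parts gives

$$E[(Y-EY)^2G]=2\,\mathrm{Cov}(Y,f'(X))\,\beta .$$

The variance associations [19] of $Y$ are therefore proportional to the mean associations of $X$, whatever the pleiotropic effects $\alpha$ are.

**Direct links are identified without measuring mediators.** In an additive network, some change of genotype moves $X_u$ from one level to another and leaves every other node unchanged. It acts on the score of $u$ and cancels the consequences at the children of $u$. These changes form the *compensation curve* of $u$.

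For networks with distinct curves, we prove that these curves are determined by the joint law of the genotypes and the exactly measured traits (Theorem 3.2). Here nodes that affect no measured trait are disregarded. In particular, the law of $(G,X_u,X_v)$ decides whether $u\to v$ is an edge of the full graph. Confounders, mediators and the other members of feedback loops may all be hidden.

The same theorem identifies each dose–response curve between measured traits up to an explicit finite-dimensional ambiguity. For example, if $v$ is the only child of $u$, then $f_{vu}$ is identified up to an affine function. Its slope is identified too if $v\to u$, or if $u$ has another measured parent that is not a parent of $v$.

**A sharp criterion for arbitrary mechanisms.** Now let each node depend in any way on its parents, its score and the environment. Let $\beta=E[T_uG]$ be the association vector of the exposure. Its *private heritability* is the squared distance from $\beta$ to the span of the weights that reach $v$ without passing through $u$. It can be positive when no single variant is a valid instrument.

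Suppose that the private heritability is at least $\delta>0$. Then the law of $(G,T_u,T_v)$ certifies that $u$ causes $v$ if and only if

$$D:=\mathrm{dist}(\beta,\mathcal S(T_v))^2<\delta$$

(Theorem 4.1). No other use of this law can certify more. In an additive network with an exactly measured exposure, $D=0$ precisely for nonlinear causes.

**Finite samples and discrete genotypes.** Given $\delta$ and a bound on the fourth moment of the exposure, we construct a p-value that is valid at every sample size (Theorem 4.2). The Benjamini–Yekutieli procedure [20] therefore controls the phenome-wide false discovery rate, provided that every non-causal pair satisfies these bounds.

For fixed mechanisms and score covariances with $D<\delta$, the power tends to one when $n/m\to\infty$, where $n$ is the sample size. For a nonlinear cause in an additive network with exactly measured traits, $n/\sqrt m\to\infty$ suffices for an open dense set of noise laws (Proposition 4.3).

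The identification results carry over to discrete genotypes in the following sense. Fix two networks with distinct curves and noise densities that disagree on one of the causal relations above. Their distributions stay a fixed total variation distance apart once each independent linkage block has a sufficiently small effect (Proposition 5.1).

## Discussion

In additive networks with distinct curves, causal discovery does not require a valid instrument or a model for pleiotropy. Causal paths, feedback and direct links are identified even when the graph implies no conditional independence involving a trait. Nonlinearity cannot simply be removed from this statement. If an exactly measured cause is not a nonlinear cause, the law of the pair and the genotypes is reproduced by a general model with no causal path and positive private heritability (Theorem 4.1).

Our results have several limitations. Genotypes must be independent of the environment, which excludes uncorrected stratification and selection. Each mechanism receives one linear score, and (A2) requires at least as many variants as nodes. The result on direct links concerns identification, and we give no estimator for it. Exact validity of the test is proved for Gaussian genotypes with known covariance, and its general version involves a nonconvex search. Weak curvature or many hidden pathways may require very large samples. We have not evaluated the test on biobank data.

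## Methods

**General models.** A general model has equations $X_v=f_v(X_{\mathrm{pa}(v)},a_v\cdot G,U)$, where $U$ is any random element independent of $G$. Assumptions (A1)–(A3) are not imposed. Let $\mathrm{An}(v)$ consist of $v$ and its causes. We require that the equations of each set $\mathrm{An}(v)$ have a unique solution, measurable in their scores and $U$.

**Readouts.** A readout is a real variable $T_v=t_v(X_v,\varepsilon_v)$, with $\varepsilon_v$ independent of $(G,U)$. It is *informative* if, for some bounded measurable $\varphi$, the function $k(x)=E\,\varphi(t_v(x,\varepsilon_v))$ is not Lebesgue-almost everywhere (a.e.) constant.

**Genetic subspaces.** Write $\mu_\varphi(g)=E[\varphi(T)\mid G=g]$. Consider the vectors $c$ such that $\mu_\varphi(g+tc)=\mu_\varphi(g)$ a.e., for every real $t$ and bounded measurable $\varphi$. They form a subspace, and $\mathcal S(T)$ is its orthogonal complement. Equivalently, $\mathcal S(T)$ is the smallest subspace such that $T$ is independent of $G$ given the projection of $G$ on it. This is the central subspace of regression analysis [21, 22].

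**The test.** Write $X=T_u$ and $Y=T_v$, and let $EX^4\le M$ with $M$ known. We observe $2n$ independent copies of $(G,X)$ and, in other individuals, $2n$ independent copies of $(G',Y)$, where $n\ge2$. We form $n$ training pairs and $n$ test pairs.

A *witness* is a function $h(y,g)=\psi(y,\Theta^\top g)$. Here $\psi\in C_c^\infty(\mathbb R^{1+d})$, $d\ge0$, and $\Theta$ is an $m\times d$ matrix with orthonormal columns. Put

$$\Delta=XG-h(Y,G')G'+\nabla_g h(Y,G'),\qquad \hat\theta=\frac1{n(n-1)}\sum_{i\ne j}\Delta_i\cdot\Delta_j,$$

with the sum over the test pairs. Define

$$\sigma^2=\sqrt{3M}+(\|\psi\|_\infty+\|\nabla\psi\|_\infty)^2,\qquad s^2(\theta)=\frac{4\sigma^2\theta}{n}+\frac{2m\sigma^4}{n(n-1)} .$$

Let $p(h)=s^2(\delta)/(\delta-\max(\hat\theta,0))^2$ if $\hat\theta<\delta$, and $p(h)=\infty$ otherwise.

Fix a sequence $\psi_1,\psi_2,\dots$ that contains a $C^1$-dense subset of $C_c^\infty(\mathbb R^{1+d})$ for each $d$. For every $j\le n$ whose dimension $d$ is at most $m$, obtain $h_j$ by choosing $\Theta$ to minimize the norm of the training average of $\Delta$. The reported p-value is $p=\min\{1,\min_j2^jp(h_j)\}$.

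The ingredients are standard. Inverse regression is due to Li [21], and related quadratic statistics are used to estimate explained variance in high dimensions [23, 24].

## Supplementary Note 1

### 1. Preliminaries

We remove the unknown noise with Wiener's theorem. Ref. [18] uses assumption (A3) for a similar purpose.

**Lemma 1.1.** *Let $U$ have a characteristic function without zeros. If $\psi$ is bounded and measurable and $E\psi(z+U)=0$ for a.e. $z$, then $\psi=0$ a.e.*

*Proof.* Adding an independent standard Gaussian vector to $U$ preserves the hypotheses and gives $U$ a density. Wiener's theorem [25] states that the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1$. The function $\psi$ annihilates all translates of the density, and hence all of $L^1$. ∎

For an additive network, let $A$ be the matrix with rows $a_v$. By (A2), it maps $\mathbb R^m$ onto $\mathbb R^V$. With $e_u$ the standard basis of $\mathbb R^V$, and $f_{wu}=0$ for absent edges, define

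$$\rho_u(t)=te_u-\sum_w f_{wu}(t)e_w,\qquad r(x)=\sum_u\rho_u(x_u).$$

Equation (1) reads $r(X)=AG+U$. The Jacobian $R(x)$ of $r$ has columns $\rho_u'(x_u)$, so each column depends on its own coordinate only. Put $J=\det R$, and let $\omega^v(x)$ be row $v$ of $R(x)^{-1}$.

**Lemma 1.2.** *The map $r$ is a $C^2$ diffeomorphism with a Lipschitz inverse $F$, and $\nabla F_v(r(x))=\omega^v(x)$. All principal minors of $R(x)$ and $R(x)^{-1}$ are positive. The vector $\omega^v(x)$ is supported on $\mathrm{An}(v)$.*

*Proof.* The positive vector $w=(I-L)^{-1}\mathbf 1$ satisfies $Lw<w$. So $x\mapsto x-r(x)+z$ is a contraction in the maximum norm weighted by $w$. This gives a Lipschitz inverse.

Every principal submatrix of $I-R(x)$ has norm below one in the corresponding norm, so the principal minors of $R(x)$ are positive. Jacobi's complementary minor identity gives the same for $R(x)^{-1}$. Smoothness follows from the inverse function theorem, and the support from the Neumann series. ∎

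Write $[R,\zeta]_v$ for the determinant of $R$ with column $v$ replaced by $\zeta$. Cramer's rule gives

$$\omega^v(x)\cdot\zeta=\frac{[R(x),\zeta]_v}{J(x)},\qquad \omega^v(x)\cdot\rho_u'(x_u)=\mathbf 1\{u=v\}. \tag{3}$$

The numerator in the first identity does not involve $x_v$. Define

$$\Omega_v=\mathrm{span}\{\omega^v(x):x\in\mathbb R^V\},\qquad \mathcal K_u=\mathrm{span}\{\rho_u''(t):t\in\mathbb R\}.$$

The affine hull of the vectors $\rho_u'(t)$ is $\rho_u'(0)+\mathcal K_u$. Also $\mathcal K_u\subseteq\mathbb R^{\mathrm{ch}(u)}$, where $\mathrm{ch}(u)$ is the set of children of $u$. Equality holds exactly when $u$ has distinct curves.

**Definition 1.3.** A node $u\ne v$ is a *nonlinear cause* of $v$ if $\omega^v(x)$ depends on $x_u$.

Differentiating $R^{-1}$ gives $\partial\omega^v/\partial x_u=-(\omega^v\cdot\rho_u''(x_u))\,\omega^u$, and $\omega^u\neq0$. If this derivative vanishes identically, we can vary $x_u$ without changing $\omega^v$, so $\omega^v(x)\cdot\rho_u''(t)=0$ for all $x$ and $t$. The converse is immediate. Hence

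$$u\text{ is a nonlinear cause of }v\iff\mathcal K_u\not\perp\Omega_v. \tag{4}$$

By the supports of these two spaces, a nonlinear cause is a cause.

### 2. Genetic subspaces

**Lemma 2.1.** *In an additive network, every informative readout satisfies $\mathcal S(T_v)=A^\top\Omega_v$.*

*Proof.* Let $c\in\mathbb R^m$ and $\zeta=Ac$. If $\zeta\perp\Omega_v$, then $F_v$ is constant along $\zeta$, so $c\perp\mathcal S(T_v)$.

Conversely, let $c\perp\mathcal S(T_v)$, and take $\varphi$ and $k$ from the definition of an informative readout. Then $\mu_\varphi(g)=E\,k(F_v(Ag+U))$. Since $A$ is onto, Lemma 1.1 gives $k(F_v(z+t\zeta))=k(F_v(z))$ for a.e. $z$, for each $t$. By Fubini's theorem, $k\circ F_v$ is a.e. constant on almost every line parallel to $\zeta$.

Suppose that $\omega^v(x)\cdot\zeta\ne0$ for some $x$. By (3), this remains true when $x_v$ is replaced by any $y\in\mathbb R$. Choose a line parallel to $\zeta$, on which $k\circ F_v$ is a.e. constant, passing sufficiently close to the resulting point $r(x)$. Then $F_v$ maps a segment of this line diffeomorphically onto a neighborhood of $y$. So $k$ is a.e. constant near every $y$, and hence on $\mathbb R$. This is a contradiction. ∎

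**Theorem 2.2.** *Consider an additive network with informative readouts, and let $u\ne v$.*

*(a) $\mathcal S(T_u)\subseteq\mathcal S(T_v)$ if and only if $u$ is a nonlinear cause of $v$.*

*(b) The dimension of $\mathcal S(T_v)$ is one plus the number of nonlinear causes of $v$.*

*(c) Suppose that no edge function is affine and that every node on a cycle has distinct curves. Then every cause is a nonlinear cause, and*

$$\mathcal S(T_v)=\mathrm{span}\{a_w:w\in\mathrm{An}(v)\}.$$

*In particular, this holds when the network has distinct curves.*

*Proof.* Since $A^\top$ is injective, Lemma 2.1 lets us work with the spaces $\Omega_v$. Fix a state $x^0$.

(a) Suppose that $u$ is not a nonlinear cause. For all $x$ and $t$, the difference $\rho_u'(t)-\rho_u'(x_u)$ lies in $\mathcal K_u$. So (3) and (4) give

$$\rho_u'(t)\perp\Omega_v\quad\text{for all }t. \tag{5}$$

As $\omega^u(x^0)\cdot\rho_u'(x_u^0)=1$, we get $\Omega_u\not\subseteq\Omega_v$.

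For the converse, let $\mathcal R$ be the affine space of matrices whose column $w$ lies in $\rho_w'(0)+\mathcal K_w$ for every $w$. The polynomial $[R,\zeta]_v$ is affine in each column of $R$, and the columns of $R(x)$ vary independently. Therefore $\zeta\perp\Omega_v$ if and only if $[R,\zeta]_v$ vanishes on all of $\mathcal R$.

Let $u$ be a nonlinear cause, and choose $\eta\in\mathcal K_u$ that is not orthogonal to $\Omega_v$. Let $\zeta\perp\Omega_v$. Then $(R^{-1}\zeta)_v=0$ for every invertible $R\in\mathcal R$. Differentiating in the direction $\eta e_u^\top$ gives

$$(R^{-1}\eta)_v\,(R^{-1}\zeta)_u=0 .$$

So the product of the polynomials $[R,\eta]_v$ and $[R,\zeta]_u$ vanishes on a nonempty open subset of $\mathcal R$. The first is not the zero polynomial on $\mathcal R$, so the second is. Thus $\zeta\perp\Omega_u$, and $\Omega_u\subseteq\Omega_v$.

(b) Let $C$ consist of $v$ and its nonlinear causes. By (a), $\Omega_v$ contains the independent vectors $\omega^w(x^0)$ for $w\in C$. By (5), it is orthogonal to the independent vectors $\rho_w'(x_w^0)$ for $w\notin C$. Hence its dimension is $|C|$.

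(c) Suppose that $N=\mathrm{An}(v)\setminus C$ is nonempty. In the subgraph induced on $N$, choose a strongly connected component with no edge into the rest of $N$. A directed path from this component to $v$ stays in $\mathrm{An}(v)$, so it leaves the component by an edge $u\to w$ with $w\in C$. We show that $u$ is a nonlinear cause of $v$, contradicting $u\in N$.

If $u$ lies on a cycle, then $e_w\in\mathcal K_u$. The vector $\omega^w(x^0)$ lies in $\Omega_v$, and its coordinate $w$ is positive by Lemma 1.2. So (4) applies.

If $u$ lies on no cycle, its component is $\{u\}$, and every child of $u$ in $\mathrm{An}(v)$ belongs to $C$. Since $f_{wu}$ is not affine, some $\eta\in\mathcal K_u$ has $\eta_w\ne0$. The vectors $\omega^i$ with $i\in C$ are supported on $\mathrm{An}(v)$. Hence

$$\big(\omega^i(x^0)\cdot\eta\big)_{i\in C}=\big(R(x^0)^{-1}\big)_{CC}\;\eta_C ,$$

which is nonzero by Lemma 1.2. Again (4) applies.

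Thus $C=\mathrm{An}(v)$. By (b) and Lemma 1.2, $\Omega_v=\mathbb R^{\mathrm{An}(v)}$. ∎

The condition on cycles in (c) cannot be dropped. Write $Z_v=a_v\cdot G+U_v$ and $f=\frac12\sin$. Take $X_1=Z_1-f(X_2)$, $X_2=Z_2-f(X_1)$ and $X_3=Z_3+\sum_{i=1}^2(X_i+f(X_i))$. No edge is affine, yet $X_3=Z_1+Z_2+Z_3$.

**Proposition 2.3.** *Fix a graph and keep (A2) and (A3). Replace the sums in (1) by $C^1$ functions $f_v(X_{\mathrm{pa}(v)})$ whose partial derivatives are bounded in absolute value by a matrix of spectral radius below one. For a set of mechanisms that is open and dense under uniform convergence of first derivatives, $\mathcal S(X_v)=\mathrm{span}\{a_w:w\in\mathrm{An}(v)\}$ for all $v$.*

*Proof.* Lemma 1.2 holds for $r(x)=x-f(x)$, with $C^1$ in place of $C^2$. Apply Lemma 1.1 to the differences of $\arctan F_v$ along $Ac$. It shows that $c\perp\mathcal S(X_v)$ exactly when $F_v$ is constant along $Ac$. So $\mathcal S(X_v)=A^\top\Omega_v$.

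Fix $|\mathrm{An}(v)|$ states $x^j$, any two of which differ in every coordinate. The determinant of the vectors $\omega^v(x^j)$, restricted to $\mathrm{An}(v)$, is a rational function of the edge derivatives at these states. It is not identically zero, by Theorem 2.2(c) applied to the curves $\epsilon\sin(\ell t)$ with small $\epsilon$ and a different positive integer $\ell$ on each edge.

Small bump functions perturb these derivatives independently. So the determinant is nonzero on an open dense set of mechanisms. Intersect these sets over $v$. ∎

### 3. Direct links and dose–response curves

Let $O$ be a set of nodes that are measured exactly and jointly. Nodes outside $\bigcup_{v\in O}\mathrm{An}(v)$ have no effect on $X_O$, so we delete them. This preserves (A1)–(A3) and distinct curves. Put $H=V\setminus O$.

The *compensation curve* of $u$ is

$$\Gamma_u(t)=A^\top(AA^\top)^{-1}\rho_u(t)\in\mathbb R^m .$$

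It lies in the row space of $A$ and satisfies $A\Gamma_u=\rho_u$. A tilde marks the objects of a second network, whose hidden nodes may be different.

**Lemma 3.1.** *Suppose that two additive networks give the same law to $(G,X_O)$. Then $\Gamma_u'(t)-\tilde\Gamma_u'(t)\perp\mathcal S(X_v)$ for all $u,v\in O$ and all $t$.*

Without hidden nodes, this is a form of the affine identifiability in ref. [18]. With hidden nodes the observations cannot be inverted. The proof uses instead the fact that the fibers of $F_O$ are translates of one another.

*Proof. Step 1: an observable density.* For $y\in\mathbb R^O$, define a measure $\lambda_y$ on $\mathbb R^V$ by

$$\int\psi\,d\lambda_y=\int\psi(r(y,x_H))\,J(y,x_H)\,dx_H .$$

If $H$ is empty, this is a point mass. The measure is supported on the fiber $\{F_O=y\}$. Since $F$ is Lipschitz and $J$ is bounded, its mass on unit balls is bounded uniformly in the ball and in $y$.

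Let $\xi\sim N(0,I_m)$ be independent of $U$, and let $\nu$ be the density of $U+A\xi$. Average the conditional law of $X_O$ over the genotypes $g+\xi$. By a change of variables, the result has density

$$P_y(g)=\int\nu(z-Ag)\,\lambda_y(dz).$$

The translates of a Gaussian density, and of each of its derivatives, have uniformly bounded absolute integrals against the measures $\lambda_y$. Also $\|r(x)\|$ grows at least linearly in $\|x\|$. Dominated convergence, first for fixed $U$ and then over $U$, shows that $P_y(g)$ is continuous in $(y,g)$ and smooth in $g$. The averaged law is determined by the law of $(G,X_O)$, so both networks give the same function $P$.

*Step 2: a differential relation.* Fix $u\in O$ and all coordinates of $y$ except $y_u=t$, and write $P_t$ and $\lambda_t$. Then

$$P_t(g+\Gamma_u(t))=\int\nu\Big(\sum_{w\ne u}\rho_w(x_w)-Ag\Big)J(x)\,dx_H=\rho_u'(t)\cdot q(g), \tag{6}$$

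where $x=(y,x_H)$. The second equality expands $J$ along column $u$. The cofactors are bounded and do not involve $t$, so $q$ is smooth and does not depend on $t$. In particular, $P_t(g)$ is $C^1$ in $(t,g)$.

Fix $t_0$. The vector $\rho_u''(t_0)$ is a finite linear combination of vectors $\rho_u'(t_i)$. Differentiating (6) therefore shows that

$$\partial_tP_t\big|_{t=t_0}+\Gamma_u'(t_0)\cdot\nabla P_{t_0}$$

is a finite linear combination of translates of the functions $P_{t_i}$. The same holds in the second network, with $\tilde\Gamma_u$ in place of $\Gamma_u$. Put $c=\Gamma_u'(t_0)-\tilde\Gamma_u'(t_0)$. Subtracting gives finitely many numbers $\kappa_i,t_i$ and vectors $b_i$ such that

$$c\cdot\nabla P_{t_0}(g)=\sum_i\kappa_iP_{t_i}(g+b_i)\quad\text{for all }g. \tag{7}$$

*Step 3: removing the noise.* From here on we use only the first network. Put $\zeta=Ac$ and $P_t^\circ(s)=\int\nu(z-s)\lambda_t(dz)$. Since $A$ is onto, (7) gives

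$$\zeta\cdot\nabla P_{t_0}^\circ(s)=\sum_i\kappa_iP_{t_i}^\circ(s+Ab_i)\quad\text{for all }s\in\mathbb R^V.$$

For $\psi\in C_c^\infty(\mathbb R^V)$, let $Q_t(s)=\int\psi(z-s)\lambda_t(dz)$. This function and its derivatives are bounded. By Fubini's theorem,

$$\int Q_t(s+w)\,\nu(w)\,dw=\int\psi(w)\,P_t^\circ(s+w)\,dw .$$

So the bounded continuous function $\zeta\cdot\nabla Q_{t_0}(s)-\sum_i\kappa_iQ_{t_i}(s+Ab_i)$ integrates to zero against every translate of $\nu$. It vanishes by Lemma 1.1. Evaluating at $s=0$ gives, for each closed ball $B$, a constant $C_B$ such that

$$\Big|\int\zeta\cdot\nabla\psi\;d\lambda_{t_0}\Big|\le C_B\|\psi\|_\infty\quad\text{whenever }\mathrm{supp}\,\psi\subseteq B. \tag{8}$$

By mollification within a larger ball, such a bound also holds for $C^1$ functions $\psi$.

*Step 4: $\zeta$ is tangent to the fibers.* Set $y_u=t_0$. Let $v\in O$ and $\chi\in C_c^\infty(\mathbb R^V)$, and apply (8) to $\psi=\chi\sin(\ell(F_v-y_v))$. On the support of $\lambda_{t_0}$ we have $F_v=y_v$, so there

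$$\zeta\cdot\nabla\psi=\ell\,\chi\;\zeta\cdot\nabla F_v .$$

Letting $\ell\to\infty$ gives $\int\chi\,\zeta\cdot\nabla F_v\,d\lambda_{t_0}=0$. Since $\chi$ is arbitrary and $J>0$, we get $\omega^v(y,x_H)\cdot\zeta=0$ for all $v\in O$ and all $x_H$.

By (3), this says that $\zeta\in\mathrm{span}\{\rho_w'(x_w):w\in H\}$ for all $x_H$. That condition does not involve $y$. Hence $\zeta\perp\Omega_v$ for every $v\in O$, and Lemma 2.1 gives $c\perp\mathcal S(X_v)$. ∎

For $v\in O$, let $\mathrm{Sh}(v)$ be the set of nodes $w\ne v$ such that every measured member of $\{w\}\cup\mathrm{pa}(w)$ is a parent of $v$. A similar inclusion of neighborhoods describes an ambiguity in causal representation learning [26].

**Theorem 3.2.** *Suppose that two additive networks with distinct curves give the same law to $(G,X_O)$.*

*(a) For every $u\in O$, $\Gamma_u'=\tilde\Gamma_u'$. The networks have the same edges between nodes of $O$. For distinct $u,v\in O$,*

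$$u\to v\iff\Gamma_v'(0)\in\mathrm{span}\{\Gamma_u''(t),\,\Gamma_v''(t):t\in\mathbb R\}.$$

*(b) For each $v\in O$ there are numbers $c_w$, $w\neq v$, vanishing outside $\mathrm{Sh}(v)$, such that every measured parent $u$ of $v$ satisfies*

$$\tilde f_{vu}(t)=f_{vu}(t)-c_ut+\sum_{w\in\mathrm{Sh}(v)}c_wf_{wu}(t)+\text{constant}. \tag{9}$$

*Conversely, if the first network has no hidden nodes, every sufficiently small choice of the $c_w$ arises from a network with distinct curves and the same law.*

*Proof.* (a) By Theorem 2.2(c), the row spaces of $A$ and $\tilde A$ both equal $\sum_{v\in O}\mathcal S(X_v)$. The vector $\Gamma_u'(t)-\tilde\Gamma_u'(t)$ lies in this space. By Lemma 3.1 it is also orthogonal to it, so it is zero.

The map $A$ is injective on its row space. It sends the displayed span to $\mathcal K_u+\mathcal K_v=\mathbb R^{\mathrm{ch}(u)\cup\mathrm{ch}(v)}$, and it sends $\Gamma_v'(0)$ into $e_v+\mathbb R^{\mathrm{ch}(v)}$. Since $v\notin\mathrm{ch}(v)$, membership holds exactly when $v\in\mathrm{ch}(u)$. The same criterion applies to the second network.

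(b) Write $\tilde a_v=\sum_wc_wa_w$. For $u\in O$, part (a) shows that coordinate $v$ of $\tilde\rho_u(t)$ is

$$\tilde a_v\cdot\Gamma_u(t)+\text{constant}=c_ut-\sum_wc_wf_{wu}(t)+\text{constant}.$$

For $u=v$ this coordinate equals $t$. Distinct curves then force $c_v=1$ and $c_w=0$ on $\mathrm{ch}(v)$. For a measured $u\ne v$ that is not a parent of $v$, the coordinate is zero, which forces $c_w=0$ on $\{u\}\cup\mathrm{ch}(u)$. Thus $c$ is supported on $\{v\}\cup\mathrm{Sh}(v)$. For a measured parent $u$ the coordinate is $-\tilde f_{vu}(t)$, which gives (9).

For the converse, add $c_w$ times equation $w$ of $r(X)=AG+U$ to equation $v$, for each $w\in\mathrm{Sh}(v)$. The solution is unchanged. No edge is created, because $\{w\}\cup\mathrm{pa}(w)\subseteq\mathrm{pa}(v)$. The operation transforms $A$ and $U$ invertibly. It also transforms each node's family of outgoing curves invertibly, modulo affine functions. So (A2), (A3) and distinct curves are preserved. For small $c_w$, (A1) holds by continuity of the spectral radius. ∎

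Taking $O=\{u,v\}$ shows that a single pair of traits decides whether their link is direct. Distinct curves cannot be dropped here. If $X_2=f(X_1)+Z_2$, the equation $X_3=k(X_2)+f(X_1)+Z_3$ is equivalent to $X_3=k(X_2)+X_2+(Z_3-Z_2)$, which has no edge from $X_1$.

### 4. Arbitrary mechanisms and the test

Fix $u\ne v$ with $ET_u^2<\infty$. Let $W$ be spanned by $a_v$ and the weights of the nodes that have a directed path to $v$ not containing $u$. Put $\beta=E[T_uG]$. The private heritability is $\delta^*=\mathrm{dist}(\beta,W)^2$, and $D=\mathrm{dist}(\beta,\mathcal S(T_v))^2$.

**Theorem 4.1.** *(a) In a general model in which $u$ does not cause $v$, $D\ge\delta^*$.*

*(b) Every law of $(G,T_u,T_v)$ with $G\sim N(0,I_m)$ and $ET_u^2<\infty$ is generated by a general model in which $u$ does not cause $v$ and $\delta^*=D$.*

*(c) In an additive network with $T_u=X_u$ and informative $T_v$, we have $\delta^*>0$. Moreover, $D=0$ if and only if $u$ is a nonlinear cause of $v$.*

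*Proof.* (a) Here $W$ is spanned by the weights of $\mathrm{An}(v)$. So $T_v$ is a function of the projection of $G$ on $W$ and of variables independent of $G$. Hence $\mathcal S(T_v)\subseteq W$.

(b) Choose an orthonormal basis of $\mathbb R^m$ whose first $d$ vectors span $\mathcal S(T_v)$. Introduce a hidden source node equal to each coordinate of $G$ in this basis. Generate $X_v=T_v$ from its conditional law given the first $d$ sources. Then generate $X_u=T_u$ from its conditional law given $T_v$ and all sources. Two independent uniform variables serve as $U$, and $a_u=a_v=0$. This reproduces the law, with $W=\mathcal S(T_v)$.

(c) Gaussian integration by parts gives $\beta=A^\top E\,\omega^u(X)$. The coefficient of $a_u$ is positive by Lemma 1.2, so (A2) gives $\beta\notin W$. If $u$ is a nonlinear cause, then $\beta\in A^\top\Omega_u\subseteq\mathcal S(T_v)$.

Otherwise, $\rho_u'(0)\perp\Omega_v$ by (5). By (3), $\omega^u(x)\cdot\rho_u'(0)$ is a ratio of two values of $J$, and so is positive. Hence $E\,\omega^u(X)\notin\Omega_v$ and $D>0$. ∎

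Write $X=T_u$ and $Y=T_v$ as in Methods. Let $D_1$ be the squared distance from $\beta$ to the subspace $\{E[\varphi(Y)G]:\varphi\in C_c^\infty(\mathbb R)\}$.

**Theorem 4.2.** *Consider a general model with $EX^4\le M$, and let $\delta>0$.*

*(a) If $u$ does not cause $v$ and $\delta^*\ge\delta$, then $\Pr(p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$, all $m$ and all $n\ge2$.*

*(b) Hold fixed the mechanisms, readouts, law of $U$ and inner products $a_w\cdot a_{w'}$, while $m$ may vary with $n$. Then $p\to0$ in probability if $D<\delta$ and $n/m\to\infty$, or if $D_1<\delta$ and $n/\sqrt m\to\infty$.*

*Proof.* For a witness $h$, put $b(h)=E[h(Y,G)G-\nabla_gh(Y,G)]$. If $c\perp\mathcal S(Y)$ is a unit vector, then $c\cdot G$ is standard normal and independent of $(Y,G-(c\cdot G)c)$. Integration by parts in $c\cdot G$ gives $c\cdot b(h)=0$. Thus $b(h)\in\mathcal S(Y)$, and

$$\theta:=\|E\Delta\|^2=\|\beta-b(h)\|^2\ge D.$$

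The two cohorts are independent, and $E[X^2(c\cdot G)^2]\le\sqrt{3M}$ for unit $c$. So $\Sigma=\mathrm{Cov}(\Delta)$ satisfies $\Sigma\preceq\sigma^2I$. The statistic $\hat\theta$ has mean $\theta$ and variance

$$\frac{4\,(E\Delta)^\top\Sigma\,(E\Delta)}{n}+\frac{2\,\mathrm{tr}\,\Sigma^2}{n(n-1)}\le s^2(\theta).$$

(a) Condition on the training pairs. By Theorem 4.1(a), $\theta\ge\delta$. If $p(h)\le\alpha$, then

$$0\le\max(\hat\theta,0)\le\delta\Big(1-\frac{s(\delta)}{\delta\sqrt\alpha}\Big)\le\theta\Big(1-\frac{s(\theta)}{\theta\sqrt\alpha}\Big),$$

since $s(\theta)/\theta$ is decreasing. By Chebyshev's inequality, this event has probability at most $\alpha$. Apply this to $h_j$ at level $2^{-j}\alpha$ and sum over $j$.

(b) In both cases $s^2(\theta)\to0$ for fixed $\psi_j$, uniformly over bounded $\theta$. So it suffices to find a fixed $j$ and a number $\theta_0<\delta$ such that $h_j$ has $\theta\le\theta_0+o_P(1)$. If $D_1<\delta$, a witness with $d=0$ does this. That also covers the case $D<\delta$ with $\mathcal S(Y)=\{0\}$.

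Otherwise let $D<\delta$, and let the columns of $\Theta^*$ be an orthonormal basis of $\mathcal S(Y)$. The vectors $b(h)$ with $\Theta=\Theta^*$ form a subspace of $\mathcal S(Y)$. Suppose that $\Theta^*c$ is orthogonal to this subspace. Regard $\mu_\varphi$ as a function of $z=\Theta^{*\top}g$, and let $\gamma$ be the standard Gaussian density. Taking $\psi(y,z)=\varphi(y)\chi(z)$ gives

$$\int\mu_\varphi\;\partial_c(\chi\gamma)\,dz=0\quad\text{for all }\varphi,\chi\in C_c^\infty .$$

So each $\mu_\varphi$ is invariant along $c$. By $L^2$ approximation the same holds for all bounded $\varphi$, and therefore $c=0$. The subspace is thus all of $\mathcal S(Y)$. By density, some $\psi_j$ has $\theta=\theta_0<\delta$ at $\Theta^*$. The law of $(Y,\Theta^{*\top}G)$ and the coordinates $\Theta^{*\top}\beta$ can be held fixed as $m$ varies, so $j$ and $\theta_0$ are fixed.

It remains to control the choice of $\Theta$. For fixed $\Theta$ and unit $c$, the variable $c\cdot(hG'-\nabla_gh)$ is sub-Gaussian with a constant depending only on $\psi_j$. Its training average is Lipschitz in $(\Theta,c)$ with constant $O(1+\|n^{-1}\sum_iG_i'G_i'^\top\|)$, which is $O_P(1)$ for $n\ge m$. Its expectation is Lipschitz with constant $O(1)$.

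The pairs $(\Theta,c)$ have an $\epsilon$-net of size $\exp(O_\epsilon(m))$. When $n/m\to\infty$, a union bound therefore gives uniform convergence in probability of these averages. The training average of $XG$ has mean squared error $O(m/n)$. So the training average of $\Delta$ converges to $E\Delta$ in norm, uniformly in $\Theta$. The minimizer then has $\theta\le\theta_0+o_P(1)$. ∎

The last step of the next proof is a mixture argument of the kind used in ref. [27].

**Proposition 4.3.** *Fix curves and weights in (1) that satisfy (A1) and (A2). Let $u$ be a nonlinear cause of $v$, with both measured exactly. Among laws of $U$ with finite fourth moments, $D_1=0$ on a weakly open and dense set.*

*Proof.* The proof of $\Omega_u\subseteq\Omega_v$ did not use (A3), so $\beta\in A^\top\Omega_v$. Integration by parts gives

$$E[\varphi(X_v)G]=A^\top E\big[\varphi'(X_v)\,\omega^v(F(AG+U))\big].$$

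Choose states $x^1,\dots,x^d$ whose vectors $\omega^v(x^i)$ form a basis of $\Omega_v$. By (3), changing $x_v$ only rescales $\omega^v$, so we may take the values $x_v^i$ distinct. Choose $\varphi_j\in C_c^\infty$ with $\varphi_j'(x_v^i)=\mathbf 1\{i=j\}$.

Let $N(z)$ be the $d\times d$ matrix whose column $j$ holds the coordinates of $\varphi_j'(F_v(z))\,\omega^v(F(z))$ in this basis. Put $\bar N(z)=EN(AG+z)$. Then $D_1=0$ whenever $\det E\bar N(U)\ne0$. This condition is weakly open, because $\bar N$ is bounded and continuous.

By Lemma 1.1 applied to $AG$, a linear functional that annihilates all values of $\bar N$ annihilates all values of $N$. So $I=\sum_iN(r(x^i))$ is a linear combination of finitely many matrices $\bar N(z_\ell)$. The homogeneous polynomial $\kappa\mapsto\det\sum_\ell\kappa_\ell\bar N(z_\ell)$ is therefore nonzero, and so is nonzero at some probability vector. This gives a finitely supported law that satisfies the condition.

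Mix any law with this one, giving the latter weight $\epsilon$. The determinant is a polynomial in $\epsilon$ that is nonzero at $\epsilon=1$. It is therefore nonzero for all small $\epsilon>0$. ∎

### 5. Discrete genotypes

**Proposition 5.1.** *Fix two additive networks with distinct curves and noise densities. That is, fix their graphs, curves, noise laws, informative readouts and nonsingular score covariance matrices. Suppose that they disagree on whether $u$ causes $v$. Then there is $\epsilon>0$ with the following property.*

*Let $G$ be any centered vector made of independent blocks, discrete or not. Choose any weights that give the prescribed covariances and for which each block contributes at most $\epsilon$ in absolute value to each score. Then the two laws of $(G,T_u)$, or the two laws of $(G,T_v)$, are at total variation distance at least $\epsilon$.*

*If the networks instead disagree on the edge $u\to v$, the same holds for the laws of $(G,X_u,X_v)$.*

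*Proof.* Suppose not, and take a sequence of counterexamples with $\epsilon\to0$. Let $S$ and $\tilde S$ be the two score vectors. Their joint covariance is bounded, so it converges along a subsequence. By Lindeberg's theorem, $(S,\tilde S)$ converges in law along it to $(AG^\circ,\tilde AG^\circ)$. Here $G^\circ$ is a standard Gaussian vector, and $A$ and $\tilde A$ have full row rank.

For a bounded measurable function $\varphi$ of the relevant trait or pair, write its conditional means in the two networks as $\mu_\varphi(S)$ and $\tilde\mu_\varphi(\tilde S)$. These functions are bounded, and they are continuous because the noise laws have densities. The quantity $E|\mu_\varphi(S)-\tilde\mu_\varphi(\tilde S)|$ is at most $2\|\varphi\|_\infty$ times the total variation distance, so it tends to zero.

Hence $\mu_\varphi(AG^\circ)=\tilde\mu_\varphi(\tilde AG^\circ)$ almost surely. The two networks with genotype $G^\circ$ thus have the same observed laws. This contradicts Theorem 2.2 in the first case and Theorem 3.2 in the second. ∎
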